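# Distribution-Centric Self-Distillation for Gaussian Processes with Non-Gaussian Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution-centric self-distillation, the posterior of a Gaussian process (GP) becomes the prior for a new fit to the same data. Borup and Andersen (2023) solved this recursion for Gaussian noise. For classification they argued, without an error bound, that $t$ steps act approximately like multiplying the kernel by $t$. We extend their theorem to a class of log-concave likelihoods that contains the Gaussian, logistic, probit, binomial and Poisson models. For every invertible kernel matrix and every noise schedule, we determine the growth of the iterates and the form of their limit. In logistic classification, each margin either grows like $\frac12\log t$ or grows at least twice as fast, and the factor two is sharp. The normalized mean converges to a GP regression fit. Kernel scaling is accurate to fourth order over short horizons, but it gives the correct limiting direction if and only if every training point lies on the margin of the hard-margin support vector machine.

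## 1 Introduction and Problem Setting

In this paper we study distribution-centric self-distillation when the likelihood is not Gaussian, so that each posterior is replaced by its Laplace approximation before it is reused. The procedure is due to Borup and Andersen (2023), hereafter BA.

**Gaussian likelihoods.** The main theorem of BA (their Theorem 3.3) says that $t$ steps with noise levels $\gamma_0,\dots,\gamma_{t-1}$ equal one GP regression with noise $1/T_t$, where $T_t=\sum_{s<t}1/\gamma_s$. Distillation thus amounts to replicating the data.

**Other likelihoods.** For classification, BA leave the recursion unsolved. Their Proposition 4.2 suggests approximating it by one fit with a scaled kernel. The difficulty is that each step evaluates the curvature of the likelihood at a new point, while the posterior retains all the earlier curvatures. If the likelihood has no maximizer, these points escape to infinity, and the old curvatures affect the leading order.

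Our **contributions** are:

- We solve the recursion asymptotically, with no restriction on the schedule (Theorem 3.3). Its speed is set by a scalar sequence that depends on neither the kernel nor the data. Its normalized limit is a GP regression whose margins have a gap.
- We show that the exact equivalence with replication characterizes the Gaussian likelihood (Proposition 3.4). Asymptotically, the equivalence obeys a zero–one law in total variation (Corollary 3.5).
- For classification, we bound the error of kernel scaling over short horizons and characterize when it gives the correct limiting direction (Section 4).

Section 2 fixes the model, Section 3 treats general likelihoods, and Section 4 treats classification. Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Prior and likelihood

Let $f\sim\mathcal{GP}(0,k)$, let $\mathbf x=(x_1,\dots,x_N)$ be the training inputs, and write $\mathbf k(x)=(k(x_i,x))_{i=1}^N$. As in BA, $K=(k(x_i,x_j))_{i,j}$ is invertible. Norms and angles of functions are those of the reproducing kernel Hilbert space of $k$.

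The observations at $x_i$ form a *site*, with negative log-likelihood $\ell_i(f(x_i))$. Put $L(u)=\sum_i\ell_i(u_i)$.

**Assumption 2.1.** Each $\ell_i$ is $C^3$, has $\ell_i''>0$, and is bounded below. We normalize $\inf\ell_i=0$. Each site is of one of two types.

- An *interior* site has a minimizer $\theta_i$.
- A *boundary* site has a sign $\bar y_i\in\{\pm1\}$ such that $\bar\ell_i(u)=\ell_i(\bar y_iu)$ is decreasing and
$$-\bar\ell_i'''(u)/\bar\ell_i''(u)\sim\kappa p\,u^{p-1}\qquad(u\to\infty).$$
The constants $p\ge1$ and $\kappa>0$ are common to all boundary sites.

This assumption is in force throughout. It covers the following models.

| Likelihood | Interior sites | Boundary sites | $(p,\kappa)$ |
|---|---|---|---|
| Gaussian | all | none | – |
| Logistic | none | all, with $\bar y_i=2y_i-1$ | $(1,1)$ |
| Probit | none | all, with $\bar y_i=2y_i-1$ | $(2,\frac12)$ |
| Binomial, logit link | mixed labels | unanimous labels | $(1,1)$ |
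| Poisson, log link | positive counts | zero counts | $(1,1)$ |

### 2.2 Distribution-centric self-distillation

Fix weights $\beta_t=1/\gamma_{t-1}>0$, so that $T_t=\beta_1+\dots+\beta_t$. Start from $m_0=0$ and $k_0=k$, and let $K_t$ and $\mathbf k_t$ be formed from $k_t$. Step $t$ computes the mode and curvature
$$u_t=\arg\min_u\Big\{\tfrac12(u-m_{t-1}(\mathbf x))^\top K_{t-1}^{-1}(u-m_{t-1}(\mathbf x))+\beta_tL(u)\Big\},\qquad W_t=\nabla^2L(u_t).$$
It replaces the law of $f(\mathbf x)$ by $\mathcal N(u_t,(K_{t-1}^{-1}+\beta_tW_t)^{-1})$ and keeps the conditional law of $f$ given $f(\mathbf x)$. Equivalently,
$$\begin{aligned}
m_t(x)&=m_{t-1}(x)+\mathbf k_{t-1}(x)^\top K_{t-1}^{-1}(u_t-m_{t-1}(\mathbf x)),\\
k_t(x,x')&=k_{t-1}(x,x')-\mathbf k_{t-1}(x)^\top\big(K_{t-1}+(\beta_tW_t)^{-1}\big)^{-1}\mathbf k_{t-1}(x').
\end{aligned}$$
In particular $m_t(\mathbf x)=u_t$. The choice $\ell_i(u)=\frac12(u-y_i)^2$ gives BA's regression recursion. The logistic loss with *unit weights*, $\beta_t\equiv1$, gives their classification recursion.

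## 3 Self-Distillation for Log-Concave Likelihoods

### 3.1 Solving the Recursion

We need two lemmas. The first is the familiar pseudo-observation form of a Gaussian approximation (Rasmussen and Williams, 2006, Chapter 3).

**Lemma 3.1.** *Let $D_t=\sum_{s=1}^t\beta_sW_s$ and $z_t=D_t^{-1}\sum_{s=1}^t\beta_s(W_su_s-\nabla L(u_s))$. Then, for $t\ge1$,*
$$m_t(x)=\mathbf k(x)^\top(K+D_t^{-1})^{-1}z_t,\qquad k_t(x,x')=k(x,x')-\mathbf k(x)^\top(K+D_t^{-1})^{-1}\mathbf k(x').$$

For Gaussian noise, $D_t=T_tI$ and $z_t=y$, which is BA's theorem. In general both depend on the entire trajectory. We write $D_{t,i}$ for the diagonal entries of $D_t$.

If $T_t$ is bounded, then $u_t$ and $D_t$ simply converge (Appendix A.2, Step 1). In all asymptotic statements we therefore assume $T_t\to\infty$.

Define the *clock* $\mu_t$ of the schedule by $\mu_0=0$, $\nu_0=1$ and
$$\nu_{t-1}(\mu_t-\mu_{t-1})=\beta_te^{-\mu_t}=\nu_t-\nu_{t-1}.\tag{1}$$

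**Lemma 3.2.** *The clock is well defined and increasing, with*
$$1+T_t\le\nu_te^{\mu_t}\le1+2T_t,\qquad \tfrac12\log(1+T_t)\le\mu_t\le\log(1+2T_t).$$
*If $\beta_t/T_{t-1}\to0$, then $\mu_t\sim\frac12\log T_t$. If $\beta_t/T_{t-1}\to\infty$, then $\mu_t\sim\log T_t$. If $\beta_t/T_{t-1}$ is bounded, then $\limsup\mu_t/\log T_t<1$.*

Set
$$R_t=(\mu_t/\kappa)^{1/p},\qquad G=\limsup_{t\to\infty}\frac{\log T_t}{\mu_t}\in[1,2],$$
with $R_t=1$ if there are no boundary sites. Call a boundary site *active* if $D_{t,i}\to\infty$, and *frozen* if $D_{t,i}\to d_i<\infty$. Denote these sets of sites by $A$ and $F$. Our main result is the following.

**Theorem 3.3.** *For every invertible $K$ and every schedule with $T_t\to\infty$:*

*(a) At an interior site,*
$$m_t(x_i)=\theta_i+O(R_t/T_t),\qquad D_{t,i}=T_t\ell_i''(\theta_i)+O(R_t\log T_t).$$

*(b) At an active site,*
$$\bar y_im_t(x_i)\sim R_t,\qquad D_{t,i}=T_t^{1+o(1)}e^{-\mu_t}.$$

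*(c) At a frozen site, $\bar y_im_t(x_i)/R_t$ has a finite limit, and this limit is at least $G^{1/p}$.*

*(d) Suppose there is a boundary site. Then $A\neq\emptyset$. Let $z_i=\bar y_i$ on $A$ and $z_i=0$ elsewhere. Let $\Gamma$ be diagonal, with entries $1/d_i$ on $F$ and $0$ elsewhere. Then*
$$\frac{m_t}{R_t}\to h:=\mathbf k(\cdot)^\top(K+\Gamma)^{-1}z\quad\text{in norm},$$
$$k_t(x,x')\to k(x,x')-\mathbf k(x)^\top(K+\Gamma)^{-1}\mathbf k(x').$$

The limit is thus an ordinary GP regression. Active sites enter as noise-free observations of their signs, and frozen sites enter as noisy observations of zero. For any schedule with $\beta_t=o(T_{t-1})$ we have $G=2$, so no limiting normalized margin lies in $(1,2^{1/p})$. Unlike in the Gaussian case, $T_t$ alone does not determine the leading order.

### 3.2 Relation to Data Replication

The exact collapse of several steps into one is special to Gaussian noise.

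**Proposition 3.4.** *Let $N=1$. Suppose there is a $\tau>0$ such that, for every Gaussian prior, two steps of weight $1$ give the same mean as one step of weight $\tau$. Then $\ell_1$ is quadratic.*

Let $\Pi_t$ be the law with density proportional to $e^{-T_tL(f(\mathbf x))}$ with respect to the prior. For unit weights, this is the exact posterior given $t$ copies of the data.

**Corollary 3.5.** *If all sites are interior, the total variation distance between $\mathcal{GP}(m_t,k_t)$ and $\Pi_t$ tends to $0$. If there is a boundary site and $\beta_t=O(T_{t-1})$, it tends to $1$.*

### 3.3 Illustrative Example

Take Poisson counts and unit weights. If all counts are positive, distillation and replication agree asymptotically. Now change one count to zero. This is the only boundary site, so it is active. Its fitted intensity is $e^{m_t(x_i)}=t^{-1/2+o(1)}$, and the distilled and replicated posteriors become asymptotically singular.

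## 4 Self-Distillation for GP Classification

In this section all sites are boundary sites.

### 4.1 Comparison with Kernel Scaling

Let $\tilde m_\tau$ be the Laplace posterior mean of one ordinary fit with kernel $\tau k$. The approximation proposed by BA is $m_t\approx\tilde m_{T_t}$. It is very accurate at first.

**Proposition 4.1.** *For the logistic likelihood, let $\lambda=\max_i\sum_j|K_{ij}|$. If $\lambda T_t\le1$, then*
$$\max_i|m_t(x_i)-\tilde m_{T_t}(x_i)|\le(\lambda T_t)^4/15.$$

For long horizons, let $h_*$ be the hard-margin classifier, that is, the function of least norm with $\bar y_ih_*(x_i)\ge1$ for all $i$. Put $\alpha_i=\bar y_i(K^{-1}\bar y)_i$. By the Karush–Kuhn–Tucker conditions, all $\alpha_i$ are nonnegative exactly when all margins of $h_*$ equal one (compare Hsu et al., 2021).

**Corollary 4.2.** *We have $\tilde m_\tau/(\kappa^{-1}\log\tau)^{1/p}\to h_*$ as $\tau\to\infty$. The distilled limit $h$ satisfies the following.*

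*(a) If $\min_i\alpha_i\ge-(G^{1/p}-1)/\|K\|_2$, then $F=\emptyset$, and $h=\mathbf k(\cdot)^\top K^{-1}\bar y$ interpolates the labels.*

*(b) If $\min_i\alpha_i\ge0$, then $h=h_*$.*

*(c) If $\min_i\alpha_i<0$, there is an $\varepsilon>0$ such that, for all large $t$, the angle between $m_t$ and $\tilde m_\tau$ exceeds $\varepsilon$ for every $\tau>0$.*

In case (b) with unit weights, kernel scaling finds the right direction but overstates the mean by the factor $2^{1/p}$. In case (c), no choice of scale repairs it.

### 4.2 Second-Order Behavior

In BA's classification setting we can be more precise. Let $\sigma$ denote the logistic function.

**Proposition 4.3.** *For the logistic likelihood with unit weights, each active site has a constant $c_i$ such that*
$$\bar y_im_t(x_i)=\tfrac12\log t+c_i+o(1),\qquad k_t(x_i,x_i)\sim\frac{e^{c_i}}{2\sqrt t}.$$
*Hence $t\,|y_i-\sigma(m_t(x_i))|\,k_t(x_i,x_i)\to\frac12$, whatever the kernel.*

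### 4.3 Illustrative Example

Take the linear kernel on $\mathbb R^2$, the logistic likelihood and unit weights. Let $x_1=(1,0)$ and $x_2=(a,\sqrt\varepsilon)$ both have label $1$, where $a>1$ and $\varepsilon>0$. The hard-margin classifier has weight vector $(1,0)$.

**Proposition 4.4.** *If $a\le2$, then $F=\emptyset$ and $h$ has weight vector $(1,-(a-1)/\sqrt\varepsilon)$. If $2<b<a$ and $\varepsilon$ is small enough, then $F=\{2\}$ and $b\le h(x_2)<a$.*

The first case shows that the distilled and scaled classifiers can be arbitrarily close to orthogonal. The second shows that frozen sites occur, and that the lower bound $2$ on their normalized margins cannot be raised.

## 5 Related Works

**Self-distillation.** The closest work is BA, from which we take the procedure and the question. Theory for refitting on a teacher's predictions, such as Mobahi et al. (2020), Pareek et al. (2024) and Dang et al. (2026), concerns a different recursion.

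**Recursive Gaussian approximation.** Accumulating Hessians over repeated passes through the data also underlies incremental Gauss–Newton and Newton methods (Bertsekas, 1996; Gürbüzbalaban et al., 2015). For fresh observations, Lee et al. (2026) prove a Bernstein–von Mises theorem for a related recursion with a warm start. These works concern convergence to a finite parameter, and our all-interior case is in their spirit. The Gaussian limit of the exact replicated posterior in that case is the basis of data cloning (Lele et al., 2007). Our main contribution is the treatment of boundary sites and of their interaction with other sites.

**Implicit bias.** The hard-margin direction is the known limit of regularization paths (Rosset et al., 2004) and of gradient descent (Soudry et al., 2018). The first sentence of Corollary 4.2 is a version of the former result. Kerekes et al. (2021) show that overparameterized natural gradient flow interpolates the labels, which is the nearest precedent for Corollary 4.2(a). Their flow uses only the current curvature and decouples across observations. Here the prior keeps the sites coupled and the curvature accumulates. We know of no earlier result giving the clock, the frozen sites or the margin gap.

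## 6 Conclusion

Beyond Gaussian noise, distribution-centric self-distillation still leads to a GP regression, but it generally differs from data replication. One boundary site changes its speed, and in classification the limiting direction can change as well. Our asymptotics are for fixed data and invertible $K$. They give no closed form for $F$ and the $d_i$ in general. Singular kernel matrices and asymptotics uniform in $N$ are natural next questions.

## A Proofs from the Main Text

Changing the sign of a latent coordinate conjugates $K$ by a diagonal sign matrix and preserves the recursion. We may therefore take $\bar y_i=1$ at all boundary sites. Write
$$Q=K^{-1},\qquad g_i=-\ell_i',\qquad w_i=\ell_i'',\qquad g=-\nabla L,\qquad \Delta_t=u_t-u_{t-1},$$
with $u_0=0$ and $D_0=0$. Positive constants $c,C$ do not depend on $t$ and may change between lines.

At a boundary site, put $\psi_i=-\log w_i$ and $\rho_i=w_i/g_i$. Then, as $u\to\infty$,
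$$\psi_i'(u)\sim\rho_i(u)\sim\kappa pu^{p-1},\qquad \psi_i(u)\sim-\log g_i(u)\sim-\log\ell_i(u)\sim\kappa u^p.\tag{2}$$
Indeed, the statement about $\psi_i'$ is Assumption 2.1, and $w_i,g_i,\ell_i\to0$. L'Hôpital's rule gives $u^{1-p}w_i/g_i\to\kappa p$, and then $u^{1-p}g_i/\ell_i\to\kappa p$. Integrating these logarithmic derivatives gives the rest.

### A.1 The two lemmas

*Proof of Lemma 3.1.* By construction $K_t^{-1}=Q+D_t$. The first-order condition for $u_t$ is
$$(Q+D_{t-1})\Delta_t=\beta_tg(u_t).\tag{3}$$
Thus $(Q+D_t)u_t-(Q+D_{t-1})u_{t-1}=\beta_t(W_tu_t+g(u_t))$, and summing gives $(Q+D_t)u_t=D_tz_t$. The conditional law of $f$ given $f(\mathbf x)$ never changes, so
$$m_t(x)=\mathbf k(x)^\top Qu_t,\qquad k_t(x,x')=k(x,x')-\mathbf k(x)^\top(Q-QK_tQ)\mathbf k(x').$$
It remains to use $Q-QK_tQ=Q(Q+D_t)^{-1}D_t=(K+D_t^{-1})^{-1}$. ∎

*Proof of Lemma 3.2.* Put $\delta_t^*=\mu_t-\mu_{t-1}$ and $Z_t=\nu_te^{\mu_t}$. Then (1) reads
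$$\delta_t^*e^{\delta_t^*}=\beta_t/Z_{t-1},\qquad \nu_t=(1+\delta_t^*)\nu_{t-1}.$$
This determines $\delta_t^*>0$ uniquely, and
$$Z_t-Z_{t-1}=\beta_t\Big(1+\frac{1-e^{-\delta_t^*}}{\delta_t^*}\Big)\in[\beta_t,2\beta_t].\tag{4}$$
The stated bounds follow, because $0\le\log\nu_t=\sum_{s\le t}\log(1+\delta_s^*)\le\mu_t$. In the three cases, $\delta_t^*$ tends to $0$, tends to $\infty$, or is bounded. Accordingly $\log\nu_t\sim\mu_t$, $\log\nu_t=o(\mu_t)$, or $\log\nu_t\ge c\mu_t$. Insert these into $\mu_t+\log\nu_t=\log T_t+O(1)$. ∎

### A.2 Proof of Theorem 3.3

**Step 1: the loss tends to zero.** By convexity and (3),
$$L(u_{t-1})-L(u_t)\ge g(u_t)^\top\Delta_t=\beta_t\,g(u_t)^\top(Q+D_{t-1})^{-1}g(u_t)\ge0.$$
So $L(u_t)\le L(0)$. Interior coordinates are therefore bounded, and boundary coordinates are bounded below. Along the trajectory, all $g_i$ and $w_i$ are bounded. Moreover $w_i\ge c$ at interior sites, and $\rho_i\ge c$ at boundary sites by (2). In particular $\|\Delta_t\|+\|D_t-D_{t-1}\|\le C\beta_t$, which gives convergence when $T_t$ is bounded.

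Now let $T_t\to\infty$. The decrease of $L$ at step $t$ is at least $c\beta_t\|g(u_t)\|^2/(1+T_{t-1})$, and $\sum_t\beta_t/(1+T_{t-1})=\infty$. Hence $g(u_t)\to0$ along a subsequence, and so $L(u_t)\to0$ along it. By monotonicity, $L(u_t)\to0$. Thus $u_{t,i}\to\theta_i$ at interior sites and $u_{t,i}\to\infty$ at boundary sites.

**Step 2: the length of the trajectory.** We claim that
$$\Lambda_t:=1+\sum_{s\le t}\|\Delta_s\|=O(R_t).\tag{5}$$
For $t\ge2$, equation (3) gives
$$\Delta_t=v_t+\xi_t,\qquad v_t=\beta_tD_{t-1}^{-1}g(u_t),\qquad \xi_t=-D_{t-1}^{-1}Q\Delta_t.$$
It also gives $\Delta_t=v_t-(Q+D_{t-1})^{-1}Qv_t$. Therefore
$$\|\Delta_t\|\le C\|v_t\|,\qquad |\xi_{t,i}|\le C\|\Delta_t\|/D_{t-1,i}.\tag{6}$$

To prove (5) we may assume $\Lambda_t\to\infty$. For $i\notin F$ we have $D_{t,i}\to\infty$, so $\sum_{s=2}^t|\xi_{s,i}|=o(\Lambda_t)$. Let $V_{t,i}=\sum_{s=2}^t|v_{s,i}|$, and consider the three kinds of site.

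- If $i$ is frozen, $V_{t,i}\le C\sum_{s\le t}\beta_sw_i(u_{s,i})=O(1)$, since $\rho_i\ge c$.
- If $i$ is interior, put $r_t=u_{t,i}-\theta_i$. Then $r_t-v_{t,i}=r_{t-1}+\xi_{t,i}$, and $r_t$ and $v_{t,i}$ have opposite signs. So $|r_t|+|v_{t,i}|\le|r_{t-1}|+|\xi_{t,i}|$, which gives $V_{t,i}=o(\Lambda_t)$.
- If $i$ is active, $v_{t,i}>0$, so $u_{t,i}=V_{t,i}+o(\Lambda_t)$.

By (6), $A\ne\emptyset$ and $\Lambda_t\le CM_t$ for large $t$, where $M_t=\max_{i\in A}V_{t,i}$. If $j$ attains this maximum and $t$ is large, then $u_{t,j}\ge M_t/2$.

Suppose in addition that $M_t\ge10R_t$. By (2) and $\mu_t\ge\frac12\log T_t$, we have $g_j(u_{t,j})\le g_j(5R_t)\le T_t^{-2}$. Hence $M_t-M_{t-1}\le v_{t,j}\le C\beta_tT_t^{-2}$. So for all large $t$,
$$M_t\le\max\{10R_t,\ M_{t-1}+C\beta_tT_t^{-2}\}.$$
Since $R_t$ increases and $\sum_t\beta_tT_t^{-2}<\infty$, this proves (5).

We record two consequences of (5). Grouping terms into dyadic ranges of $T_t$ gives
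$$\sum_tT_t^{-\eta}\|\Delta_t\|<\infty\quad\text{for every }\eta>0.\tag{7}$$
If there is a boundary site, then $R_t\to\infty$, and so
$$\sum_{s\le t}\varepsilon_s\|\Delta_s\|=o(R_t)\quad\text{whenever }\varepsilon_s\to0.\tag{8}$$

**Step 3: interior sites.** Keep $r_t=u_{t,i}-\theta_i$ and write $g_i(u_{t,i})=-\bar w_tr_t$, where $\bar w_t$ is the average of $w_i$ between $\theta_i$ and $u_{t,i}$. Then $\bar w_t\ge c$ and $|\bar w_t-w_i(u_{t,i})|\le C|r_t|$. Row $i$ of (3) is
$$(D_{t-1,i}+\beta_t\bar w_t)r_t=D_{t-1,i}r_{t-1}-(Q\Delta_t)_i.\tag{9}$$
Since $cT_t\le D_{t,i}\le CT_t$, there is an $\eta\in(0,1)$ with
$$1+\beta_t\bar w_t/D_{t-1,i}\ge1+\eta\beta_t/T_{t-1}\ge(T_t/T_{t-1})^\eta.$$
Hence $T_t^\eta|r_t|\le T_{t-1}^\eta|r_{t-1}|+CT_t^{\eta-1}\|\Delta_t\|$, and (7) gives $r_t=O(T_t^{-\eta})$.

Using this in (9), we obtain
$$(1-C\beta_tT_t^{-1-\eta})\,D_{t,i}|r_t|\le D_{t-1,i}|r_{t-1}|+C\|\Delta_t\|.$$
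As $\sum_t\beta_tT_t^{-1-\eta}<\infty$, iterating from a large index yields $D_{t,i}|r_t|=O(\Lambda_t)$. Thus $r_t=O(R_t/T_t)$. Finally,
$$|D_{t,i}-T_tw_i(\theta_i)|\le C\sum_{s\le t}\beta_s|r_s|=O(R_t\log T_t).$$
This proves (a).

**Step 4: comparison with the clock.** Fix $i\in A$. Define
$$U_t=\psi_i(u_{t,i}),\qquad X_t=\log\frac{D_{t,i}e^{U_t}}{Z_t},\qquad Y_t=\log\frac{D_{t,i}}{\nu_t},$$
so that $X_t-Y_t=U_t-\mu_t$. For $t\ge2$, define
$$\delta_t=\frac{D_{t,i}}{D_{t-1,i}}-1=\rho_i(u_{t,i})v_{t,i},\qquad \zeta_t=U_t-U_{t-1}-\delta_t.$$
From $D_{t,i}-D_{t-1,i}=\beta_te^{-U_t}$ and (1),
$$D_{t,i}e^{U_t}=\beta_t(1+1/\delta_t),\qquad Z_t=\beta_t(1+1/\delta_t^*).\tag{10}$$
Therefore $X_t$ has the sign of $\delta_t^*-\delta_t$. So does $Y_{t-1}-Y_t=\log\frac{1+\delta_t^*}{1+\delta_t}$. The definitions give
$$X_t+(Y_{t-1}-Y_t)+(\delta_t^*-\delta_t)=X_{t-1}+\zeta_t.$$
The three terms on the left have a common sign, so
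$$|X_t|+|Y_t-Y_{t-1}|+|\delta_t-\delta_t^*|\le|X_{t-1}|+|\zeta_t|.\tag{11}$$
By the mean value theorem, for some $\bar u_t$ between $u_{t-1,i}$ and $u_{t,i}$,
$$\zeta_t=\big(\psi_i'(\bar u_t)-\rho_i(u_{t,i})\big)\Delta_{t,i}+\rho_i(u_{t,i})\xi_{t,i}.\tag{12}$$

**Step 5: active sites.** We show that $H_t=|X_t|+|Y_t|$ is $o(\mu_t)$. Fix $\varepsilon>0$. Call step $t$ *short* if $|\Delta_{t,i}|\le\varepsilon R_t$, and *long* otherwise. Throughout, $t$ is large.

Both $\bar u_t$ and $u_{t,i}$ tend to infinity and are at most $CR_t$. Let $\omega$ be the modulus of continuity of $x\mapsto\kappa px^{p-1}$ on $(0,C]$. At a short step, (2), (6), (11) and (12) give
$$H_t-H_{t-1}\le|\zeta_t|\le(\omega(\varepsilon)+o(1))R_t^{p-1}\|\Delta_t\|.$$
By (5) and (8), the short steps up to time $t$ contribute at most $(C\omega(\varepsilon)+o(1))\mu_t$, with $C$ independent of $\varepsilon$.

Now let $t$ be long. By (6) and (8), $\sum_{s=2}^t|\xi_{s,i}|=o(R_t)$. Since all $v_{s,i}$ are positive, it follows that $v_{t,i}\ge\varepsilon R_t/2$ and that $u_{t,i}\ge u_{s,i}$ for $1\le s<t$. The function $w_i$ is positive, continuous and eventually decreases to zero. Hence $w_i(u_{t,i})\le w_i(u_{s,i})$ for these $s$, and $D_{t-1,i}\ge T_{t-1}w_i(u_{t,i})$. This gives
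$$\beta_t/T_{t-1}\ge\delta_t\ge cv_{t,i}\ge1.$$
By (10), $D_{t,i}e^{U_t}\in[T_t/2,2T_t]$, so $|X_t|\le C$ by Lemma 3.2. Also $\delta_t\le CR_t^p\le C\mu_t$ and $\delta_t^*\le\mu_t$. Consequently
$$H_t-H_{t-1}\le|X_t|+|Y_t-Y_{t-1}|\le C\log\mu_t.$$
By (5), each dyadic range of $R_s$ contains $O(1/\varepsilon)$ long steps. The long steps up to time $t$ thus contribute $O(\varepsilon^{-1}\log^2\mu_t)=o(\mu_t)$.

Letting $t\to\infty$ and then $\varepsilon\to0$ gives $H_t=o(\mu_t)$. Hence $U_t\sim\mu_t$ and $\log D_{t,i}=\log\nu_t+o(\mu_t)$. With (2) and Lemma 3.2, this proves (b).

**Step 6: frozen sites and the limit.** For $i\in F$, summing row $i$ of (3) gives
$$(Qu_t)_i+d_iu_{t,i}=\sum_{s\le t}\beta_sg_i(u_{s,i})+\sum_{s\le t}(d_i-D_{s-1,i})\Delta_{s,i}=o(R_t).$$
Here the first sum is at most $Cd_i$, and the second is covered by (8). For $i\notin F$, parts (a) and (b) give $u_{t,i}/R_t\to z_i$. The matrix $Q_{FF}+\operatorname{diag}(d_i)$ is invertible. So $u_t/R_t$ converges to the unique vector $\mathbf h$ with
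$$h_i=z_i\quad(i\notin F),\qquad (Q\mathbf h)_i=-d_ih_i\quad(i\in F).\tag{13}$$
These equations say that $(K+\Gamma)Q\mathbf h=z$. Since $m_t=\mathbf k(\cdot)^\top Qu_t$ and $D_t^{-1}\to\Gamma$, both limits in (d) follow.

For $i\in F$ we have $h_i\ge0$ and $\psi_i(u_{s,i})=(h_i^p+o(1))\mu_s$. Because $\mu_s$ increases to infinity,
$$d_i\ge\sum_{s\le t}\beta_se^{-\psi_i(u_{s,i})}\ge T_t\,e^{-(h_i^p+o(1))\mu_t}.$$
Thus $h_i^p\ge G$, which is (c). If there were boundary sites but $A=\emptyset$, then $z=0$ and $\mathbf h=0$, contradicting (c). ∎

### A.3 Data replication

*Proof of Proposition 3.4.* Fix $u$ with $g(u)\ne0$. Take prior precision $q$ and prior mean $u_0=u-g(u)/q$, so that $u_1=u$. The second mode satisfies
$$(q-g'(u))(u_2-u)=g(u_2).$$
Thus $u_2\ne u$, and $u_2\to u$ as $q\to\infty$. The hypothesis $q(u_2-u_0)=\tau g(u_2)$ becomes
$$(\tau-1)g(u_2)=g(u)+g'(u)(u_2-u).$$
Letting $q\to\infty$ gives $\tau=2$, and Taylor's theorem then gives $g''(u)=0$. Since $g$ has at most one zero, $g''\equiv0$ by continuity. ∎

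*Proof of Corollary 3.5.* The two laws share the same conditional law given $f(\mathbf x)$, so it suffices to compare their marginals at $\mathbf x$.

Suppose all sites are interior, and use the variable $\phi=\sqrt{T_t}(f(\mathbf x)-\theta)$. By Theorem 3.3(a), its distilled Gaussian law converges in total variation to $\mathcal N(0,\nabla^2L(\theta)^{-1})$. Under $\Pi_t$, its density is proportional to
$$\pi(\theta+\phi/\sqrt{T_t})\,e^{-T_tL(\theta+\phi/\sqrt{T_t})},$$
where $\pi$ is the prior density. This converges pointwise to $\pi(\theta)e^{-\phi^\top\nabla^2L(\theta)\phi/2}$. By convexity it is at most $Ce^{-c\min(\|\phi\|^2,\|\phi\|)}$ once $T_t\ge1$. Dominated convergence gives the same limit in total variation.

Otherwise pick $i\in A$. By Lemma 3.2 there are $a>1$ and $\eta\in(0,\frac12)$ with $a^p\mu_t\le(1-2\eta)\log T_t$ for large $t$. The event $E_t=\{f(x_i)\le aR_t\}$ has distilled probability tending to one, since $u_{t,i}\sim R_t$ and the variance is bounded. By (2), $T_tL\ge T_t^\eta$ on $E_t$ for large $t$.

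Now consider the box with interior coordinates within $T_t^{-1/2}$ of $\theta_j$ and boundary coordinates in $[5R_t,5R_t+1]$. On it $T_tL=O(1)$, and its prior mass is at least $e^{-C\log^2T_t}$. Therefore $\Pi_t(E_t)\le\exp(C\log^2T_t-T_t^\eta)\to0$. ∎

### A.4 Classification

The vector $\tilde u_\tau=\tilde m_\tau(\mathbf x)$ minimizes $\frac12u^\top Qu+\tau L(u)$. Thus
$$\tilde m_\tau=\mathbf k(\cdot)^\top Q\tilde u_\tau,\qquad Q\tilde u_\tau=\tau g(\tilde u_\tau).\tag{14}$$

*Proof of Proposition 4.1.* For the logistic loss, $|g_i|\le1$, $w_i\le\frac14$ and $|g_i''(u)|\le|u|/8$. For $s\le t$, equation (3) gives $\Delta_s=K(\beta_sg(u_s)-D_{s-1}\Delta_s)$. Since $\lambda T_t\le1$, we get $\|\Delta_s\|_\infty\le\frac43\lambda\beta_s$. From $(Q+D_t)u_t=D_tz_t$,
$$E:=Qu_t-T_tg(u_t)=\sum_{s\le t}\beta_s\big[g(u_s)-W_s(u_t-u_s)-g(u_t)\big].$$
Taylor's theorem and $\sum_{s\le t}\beta_s(T_t-T_s)^2\le T_t^3/3$ give $\|E\|_\infty\le\frac1{48}(\frac43\lambda)^3T_t^4$. By (14),
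$$u_t-\tilde u_{T_t}=K\big(E+T_t(g(u_t)-g(\tilde u_{T_t}))\big).$$
Hence $\|u_t-\tilde u_{T_t}\|_\infty\le\frac43\lambda\|E\|_\infty$. Finally, $(4/3)^4/48<1/15$. ∎

*Proof of Corollary 4.2.* Put $r=(\kappa^{-1}\log\tau)^{1/p}$. By (2), $\tau L((1+\varepsilon)rh_*(\mathbf x))\to0$ for every $\varepsilon>0$. Comparing objective values gives $\limsup\|\tilde m_\tau\|/r\le\|h_*\|$ and $\tau L(\tilde u_\tau)=O(r^2)$. By (2), the latter forces $\liminf\tilde u_{\tau,i}/r\ge1$. Every limit point of $\tilde m_\tau/r$ is therefore feasible and of least norm, so it equals $h_*$.

(a) Let $q=\mathbf h-\mathbf 1$, and note that $\alpha=Q\mathbf 1$. Then $q=0$ on $A$, and $q_i\ge G^{1/p}-1\ge0$ on $F$. For $i\in F$, (13) gives
$$(Qq)_i=-d_ih_i-\alpha_i<q_i/\|K\|_2.$$
If $F\ne\emptyset$, this forces $q\ne0$ and $q^\top Qq<\|q\|^2/\|K\|_2$, which is impossible.

(b) By (a), $\mathbf h=\mathbf 1$. Every $u\ge\mathbf 1$ satisfies $u^\top Qu\ge\mathbf 1^\top Q\mathbf 1+2\alpha^\top(u-\mathbf 1)\ge\mathbf 1^\top Q\mathbf 1$. Thus $h=h_*$.

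(c) By (14), every $\tilde u_\tau$ lies in the closed cone $\{u:Qu\ge0\}$. If $F=\emptyset$, then $Q\mathbf h=\alpha$ has a negative entry. If $F\neq\emptyset$, it has one by (13). So $\mathbf h$ makes a positive angle with the cone, and $u_t/R_t\to\mathbf h$ finishes the proof. ∎

*Proof of Proposition 4.3.* We use the notation of Step 4. Here $\psi_i(u)=u+2\log(1+e^{-u})$, $\psi_i'(u)=\tanh(u/2)$ and $\rho_i=\sigma$. By Theorem 3.3(b), both $e^{u_{t,i}}$ and $D_{t,i}$ are $t^{1/2+o(1)}$. So (6) and (12) give $|\zeta_t|\le Ct^{-1/4}\|\Delta_t\|$, which is summable by (7).

By (11), $Y_t$ and $|X_t|$ converge, and $\sum_t|\delta_t-\delta_t^*|<\infty$. By (10),
$$|e^{-X_t}-1|\,\frac{\delta_t^*}{1+\delta_t^*}=\Big|\frac{\delta_t}{1+\delta_t}-\frac{\delta_t^*}{1+\delta_t^*}\Big|\le|\delta_t-\delta_t^*|.$$
Since $\sum_t\delta_t^*=\infty$, the limit of $|X_t|$ must be zero. Hence $U_t-\mu_t$ converges and $D_{t,i}e^{U_t}\sim Z_t$.

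For unit weights, $\delta_t^*\le1/Z_{t-1}\le1/t$. Thus $Z_t\sim2t$ by (4), and $\mu_t-\log\nu_t=\sum_{s\le t}(\delta_s^*-\log(1+\delta_s^*))$ converges. So $\mu_t-\frac12\log t$ converges. This gives the expansion of the mean, and $D_{t,i}\sim2\sqrt t\,e^{-c_i}$. The claim about the variance follows from
$$(Q_{ii}+D_{t,i})^{-1}\le\big((Q+D_t)^{-1}\big)_{ii}\le D_{t,i}^{-1}.\qquad∎$$

*Proof of Proposition 4.4.* Here $G=2$ and
$$Q=\frac1\varepsilon\begin{pmatrix}a^2+\varepsilon&-a\\-a&1\end{pmatrix}.$$
At most one site is frozen. By (13), $F=\{1\}$ would give $h_1=a/(a^2+\varepsilon+\varepsilon d_1)<1$, which Theorem 3.3(c) excludes. Likewise $F=\{2\}$ gives $h_2=a/(1+\varepsilon d_2)<a$, which is excluded when $a\le2$. This proves the first claim.

Now let $2<b<a$. Put $B=\sum_{t\ge1}(1+e^{-2a^2}t)^{-b/2}<\infty$, and take $\varepsilon\le(a/b-1)/B$. It suffices to show that $D_{t,2}\le B$ for all $t$, since then $F=\{2\}$ and $b\le h_2<a$.

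The matrix $(Q+D_{s-1})^{-1}$ has positive entries, so both entries of $\Delta_s$ are positive. The second row of (3) reads
$$(1+\varepsilon D_{s-1,2})\Delta_{s,2}=a\Delta_{s,1}+\varepsilon g_2(u_{s,2}).\tag{15}$$
Eliminating $\Delta_{s,2}$ from the first row gives
$$\Big(1+D_{s-1,1}+\frac{a^2D_{s-1,2}}{1+\varepsilon D_{s-1,2}}\Big)\Delta_{s,1}=g_1(u_{s,1})+\frac{a\,g_2(u_{s,2})}{1+\varepsilon D_{s-1,2}}.$$
Hence $P_{s-1}\Delta_{s,1}\ge g_1(u_{s,1})$, where $P_s=1+D_{s,1}+a^2D_{s,2}$.

Suppose inductively that $D_{t-1,2}\le B$, and let $s\le t$. By (15), $u_{s,2}\ge bu_{s,1}\ge2u_{s,1}$. For $u\ge0$ we have $w_i(u)\le g_i(u)$ and $\frac12e^{-u}\le g_i(u)\le e^{-u}$. Therefore
$$\log\frac{P_s}{P_{s-1}}\le\frac{g_1(u_{s,1})(1+2a^2e^{-u_{s,1}})}{P_{s-1}}\le\Delta_{s,1}(1+2a^2e^{-u_{s,1}}).$$
Since $\sum_s\Delta_{s,1}e^{-u_{s,1}}\le\int_0^\infty e^{-u}\,du=1$, summing gives $P_s\le e^{2a^2+u_{s,1}}$. Thus $\Delta_{s,1}\ge\frac12e^{-2a^2-u_{s,1}-u_{s-1,1}}$, and
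$$e^{2u_{s,1}}-e^{2u_{s-1,1}}=2e^{u_{s,1}+u_{s-1,1}}\sinh\Delta_{s,1}\ge e^{-2a^2}.$$
So $e^{2u_{s,1}}\ge1+e^{-2a^2}s$ for all $s\le t$. It follows that $D_{t,2}\le\sum_{s\le t}e^{-bu_{s,1}}\le B$, which completes the induction. ∎
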